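# A MINIMAX DETERMINANT LAW FOR BIVARIATE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** When a kernel takes its best elliptical shape at each point, its asymptotic error involves the Hessian of the density only through the determinant, and only where the Hessian is definite. That calculation treats the density as fixed and known. We ask whether it also gives the minimax error. Let $D$ bound the integral of the absolute determinant over the definite region. For twice continuously differentiable bivariate densities that vanish outside the unit square and have a known upper bound, the minimax mean integrated squared error is of order $D^{1/3}n^{-2/3}$, within a factor $(\log n)^{7/3}$, for $D$ between a constant and $n^2$. No derivative is assumed bounded over the class, and the estimator need not know $D$. The proof rests on a quantitative form of the theorem that surfaces without curvature are ruled. In three or more variables the same constraint does not even permit uniform consistency. In any dimension, a bounded Hessian of rank $r$ almost everywhere gives the rate for $r$ variables on interior regions, up to logarithms.

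*AMS 2020 subject classifications.* Primary 62G07; secondary 41A46, 53A05, 62C20.

*Key words and phrases.* Balloon estimators, Hessian determinant, metric entropy, minimax error, ruled surfaces.

**1. Introduction.** A multivariate balloon estimator chooses a scaling matrix for each point of estimation:

$$\hat f(\mathbf y)=\frac1{n|\det \mathbf H(\mathbf y)|}\sum_{i=1}^nK\left(\mathbf H(\mathbf y)^{-1}(\mathbf x_i-\mathbf y)\right),\tag{1.1}$$

where $\{\mathbf x_i\}$ is a random sample from a density $f$ on $\mathbb R^d$. Terrell and Scott (1992) optimized $\mathbf H(\mathbf y)$ for nonnegative kernels and found three cases, according to the Hessian $\mathbf S$ of $f$. At a saddle (their Case II) the leading bias can be cancelled. Where $\mathbf S$ is semidefinite and singular (Case III) they argued that the problem behaves as if it had fewer variables. This leaves the definite points (Case I), over which the optimal error integrates to a constant multiple of

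$$n^{-4/(d+4)}\int_{\{\mathbf S\text{ definite}\}}f^{4/(d+4)}\,|\det\mathbf S|^{2/(d+4)}.\tag{1.2}$$

Taken literally, (1.2) says that a density may be arbitrarily rough at no cost, provided that it has little curvature at its definite points. There are reasons for doubt. The formula is a limit at a fixed density, and the optimal matrices depend on that density. Devroye and Lugosi (2000) showed, for $L_1$ error, that ideal local bandwidths cannot be matched from data even in one variable. Moreover, a small determinant is neither a linear nor a convex condition, and the usual bias estimates do not apply to it.

Our main conclusion is that in two variables the literal reading is correct. Define the *definite curvature*

$$D(f)=\int_{\{\mathbf S\text{ definite}\}}|\det\mathbf S|.\tag{1.3}$$

For $d=2$, Hölder's inequality bounds (1.2) by $D(f)^{1/3}n^{-2/3}$. We construct one estimator that attains this bound, up to a constant and logarithms, at every sample size and for every $C^2$ density supported in the unit square and lying below a given level. No estimator does better uniformly.

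Earlier uniform results constrain the density in other ways. Birman and Solomjak (1967) bounded the entropy of Sobolev balls, and Bronshtein (1976) that of convex functions. Kerkyacharian, Lepski, and Picard (2001) and Lepski (2015) adapt to different smoothness along the coordinate axes. Goldenshluger and Lepski (2008) also allow rotated kernels. The determinant appears in the theory of optimal triangulations (Chen, Sun, and Xu, 2007), and Mirebeau and Cohen (2010) proposed it as a measure of smoothness. For general functions those error formulas, like (1.2), are asymptotic at a fixed function. We know of no earlier bound with the correct exponent that depends on the determinant alone, without convexity.

Our criterion is the mean integrated squared error (MISE). Section 2 states the bivariate result, and shows that neither a fixed kernel nor a lower power of the determinant will do. Section 3 gives the two geometric theorems behind it. Section 4 treats Cases II and III in higher dimensions. The longer proofs are in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ applied to a function is the $L_2$ norm.

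**2. Bivariate Densities.**

**Definition 1.** *The class $\mathcal F_d(D,M)$ consists of the $C^2$ densities on $\mathbb R^d$ that vanish outside $[0,1]^d$ and satisfy $f\le M$ and $D(f)\le D$.*

**Theorem 1.** *Fix $M\ge3$. There is an estimator $\hat f$, depending only on $M$ and the sample, such that for all $n\ge2$, all $D$, and all $f\in\mathcal F_2(D,M)$,*

$$E\|\hat f-f\|^2\le C\,D^{1/3}n^{-2/3}(\log n)^{7/3},\tag{2.1}$$

*where $C$ depends only on $M$. Conversely, there are absolute constants $c$ and $D_0$ such that, for $D_0\le D\le n^2$, every estimator $\tilde f$ satisfies*

$$\sup_{f\in\mathcal F_2(D,M)}E\|\tilde f-f\|^2\ge c\,D^{1/3}n^{-2/3}.\tag{2.2}$$

This is proved in the Appendix. An affine change of variables extends it to any parallelogram. Saddles need no separate constraint because $\int\det\mathbf S=0$ for a function of compact support. In two variables the definite points are those with positive determinant, so

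$$\int|\det\mathbf S|=2D(f).\tag{2.3}$$

Our minimax lower bounds use the following form of Assouad's lemma (Tsybakov, 2009, Chapter 2). Let $f_0$ be a density, and let $\psi_1,\dots,\psi_k$ have disjoint supports and zero integrals, with $|\psi_i|\le f_0/2$ and $n\int\psi_i^2/f_0\le1$. Then every estimator has

$$\text{MISE}\ge c\sum_i\|\psi_i\|^2\quad\text{at one of the densities }f_0+\sum_i\pm\psi_i.\tag{2.4}$$

The same holds when the error and the norms are restricted to a common subset.

The class in Theorem 1 is much larger than a class with bounded second derivatives. On it, adaptation improves the exponent of $n$.

**Proposition 1.** *Let $K\in L_1\cap L_2$ integrate to one. There is a fixed $D$ such that, for all large $n$, some $f\in\mathcal F_2(D,3)$ gives (1.1) a MISE of at least $cn^{-1/2}$ for every constant matrix $\mathbf H$.*

Proof: Write points as $(x,t)$. Take a smooth density $f_0\le2$ supported in the square and equal to one on a smaller square. Let $\chi_1,\chi_2\ge0$ be nonzero smooth functions with disjoint supports in the smaller square. With $\epsilon=n^{-1/4}$, put

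$$f=f_0+\epsilon^2\partial_x\{\chi_1\sin(x/\epsilon)\}+\epsilon^2\partial_t\{\chi_2\sin(t/\epsilon)\}.$$

On the support of $\chi_1$ we have $f_{xx}=O(1/\epsilon)$, $f_{xt}=O(1)$ and $f_{tt}=O(\epsilon)$. The other support is similar, so $D(f)$ is bounded.

The Fourier transform of $f$ has modulus at least $c\epsilon$ on discs of fixed radius about $(1/\epsilon,0)$ and $(0,1/\epsilon)$. Choose $R$ so that the transform of $K$ has modulus below $1/2$ outside radius $R$. If $|\mathbf H^{\rm T}\xi|>R$ throughout one disc, the integrated squared bias is at least $c\epsilon^2$. Otherwise $|\mathbf H^{\rm T}\xi|\le R$ at a point of each disc. Then $|\det\mathbf H|\le C\epsilon^2$, and the integrated variance is at least $c/(n\epsilon^2)-C/n$. ∎

One might prefer to constrain the cube root of the determinant, which is what appears in (1.2). However, the first power is the lowest that gives any uniform result.

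**Proposition 2.** *Let $0<\alpha<1$. The minimax MISE over $C^2$ densities supported in the unit square, with $f\le3$ and $\int|\det\mathbf S|^\alpha\le1$, does not tend to zero.*

Proof: Mollify a compactly supported, continuous, piecewise linear function at scale $\eta$. The determinant vanishes except within $O(\eta)$ of the vertices, where it is $O(\eta^{-2})$. Hence $\int|\det\mathbf S|^\alpha\to0$ as $\eta\to0$.

Take a piecewise linear $f_0\le2$, supported inside the square, with a plateau of height one. On the plateau place about $n$ separated, rescaled copies of a piecewise linear bump of mean zero and height $1/2$, each with area of order $1/n$. Mollify finely enough for all choices of sign and apply (2.4). ∎

**3. Approximation by Ruled Surfaces.** A surface with $\det\mathbf S=0$ consists of straight segments and flat pieces (Hartman and Nirenberg, 1959; see Jerrard and Pakzad, 2017, for weaker regularity). We need to know how nearly this holds when the determinant is only small in the mean. Gladbach and Olbermann (2019) have quantitative results on small determinants for convex functions. Here no sign condition is available.

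Let $f$ vanish unless $0<x<1$, and consider a strip $t_0\le t\le t_1$. Put $\tau=t_1-t_0$ and $\theta=(t-t_0)/\tau$.

**Definition 2.** *Let $X_0,X_1$ be increasing piecewise linear bijections of $[0,1]$, and put $X(a,t)=(1-\theta)X_0(a)+\theta X_1(a)$. The corresponding* ruled interpolant *of $f$ is given by*

$$g(X(a,t),t)=(1-\theta)f(X_0(a),t_0)+\theta f(X_1(a),t_1).\tag{3.1}$$

The rulings $t\mapsto (X(a,t),t)$ fill the strip without crossing, and $g$ is linear along each.

**Theorem 2.** *Let $f$ be $C^3$ and vanish unless $0<x<1$. Let $\mu$ be the integral of $|\det\mathbf S|$ over the strip, and let $B>0$ satisfy $B^2\ge\tau\mu$. There is a ruled interpolant $g$ such that, for almost every $t\in[t_0,t_1]$ and every $\lambda>0$,*

$$\left|\{x\in[0,1]:|f_x(x,t)-g_x(x,t)|>\lambda\}\right|\le(40B/\lambda)^2.\tag{3.2}$$

No norm of $f$ or of its derivatives enters this bound. The idea is to follow the level curves of $f_x$. The variation of $f_t$ along them, integrated over the levels, is exactly $\mu$. Curves that fail to cross the strip turn out to carry little of $f_x$. The others can be replaced by their chords, which become rulings.

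**Theorem 3.** *For each integer $J\ge1$, with $N=2^J$, there is a finite set $\mathcal G_J$ of functions on the unit square such that $\log\#\mathcal G_J\le CNJ^2$ and*

$$\min_{G\in\mathcal G_J}\|f-G\|\le CJ^{3/2}/N$$

*for every $C^2$ function $f$ that vanishes outside the square and has $\int|\det\mathbf S|\le1$. Hence the $\epsilon$-entropy of this class in $L_2$ is $O(\epsilon^{-1}\log^{7/2}(1/\epsilon))$.*

The power $\epsilon^{-1}$ is the same as for functions with bounded second derivatives, so it cannot be lowered. For comparison, the identity

$$\frac{d^2}{dt^2}\int f_x^2\,dx=-2\int\det\mathbf S\,dx$$

and its counterpart for $f_t$ place the class in a first order Sobolev ball. That gives only entropy $\epsilon^{-2}$ and MISE $n^{-1/2}$.

To prove Theorem 3 we apply Theorem 2 to strips of every dyadic height, and cut each strip along its rulings into trapezoids of area about $1/N$. Tall narrow trapezoids record the fine horizontal detail, and short wide ones the coarse detail. This resembles the sparse grids of Smolyak (1963), except that the grids bend with $f$.

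**4. Three or More Variables.** Identity (2.3) has no analogue here, since saddles may have determinants of either sign. They can no longer be ignored.

**Proposition 3.** *For each $d\ge3$ there is a $D$ for which the minimax MISE over $\mathcal F_d(D,3)$ does not tend to zero.*

Proof: Measure coordinates from the center of the unit cube. Take a smooth density $f_0\le2$, supported in that cube and equal to $1+y_1^2-y_2^2$ on a small central cube. Let $\chi$ be a fixed smooth cutoff for the small cube in the coordinates other than $y_3$. Divide its $y_3$ range into $n$ equal intervals, carrying rescaled copies $a_1,\dots,a_n$ of a smooth bump of mean zero and height one.

Put $\psi_i=\eta\chi a_i(y_3)$. For a small $\eta$ independent of $n$, each $f=f_0+\sum\pm\psi_i$ has $f_{11}>0>f_{22}$ on the small cube. Thus $D(f)=D(f_0)$. Now apply (2.4). ∎

The suggestion about singular Hessians does survive when the rank is constant almost everywhere, whatever the signs of the eigenvalues.

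**Theorem 4.** *Fix $1\le r<d$, $M\ge1$ and $L>0$. Consider the densities $f\le M$ on $\mathbb R^d$ that are $C^2$ on the open ball $\Omega$ of radius 3, where the Hessian has norm at most $L$ and has rank $r$ almost everywhere. With error integrated over the concentric unit ball, the minimax MISE for $n\ge2$ lies between*

$$c\,n^{-4/(r+4)}\quad\text{and}\quad C\left(n^{-1}\log^2n\right)^{4/(r+4)}.$$

*The constants depend only on $d$, $M$ and $L$.*

Such a density need not be a function of $r$ linear combinations of the variables. The null space may turn from point to point, and the nonzero eigenvalues may be arbitrarily small.

**5. Discussion.** For the bivariate densities of Theorem 1, the quantity singled out by the asymptotics of balloon estimators also governs the minimax error. Fixed kernels lose a power of $n$ on this class. In higher dimensions, a bound on the curvature at definite points gives no uniform guarantee.

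Several questions remain. We do not know whether any logarithm is needed in (2.1). Our estimator is a penalized search over families of trapezoidal meshes. It is not of the form (1.1), and we have no efficient algorithm for it. For $d\ge3$ we do not know whether a bound on $\int|\det\mathbf S|$, with the saddles included, gives the rate $n^{-4/(d+4)}$. Finally, Theorem 4 does not cover Hessians whose rank drops on a set of positive measure.

## APPENDIX

**Proof of Theorem 2.** Write $u=f_x$. We use $f-px$ on the curves $u=p$, which is the partial Legendre transform of the classical theory. Replacing $u$ by a step function with straight fronts recalls the polygonal method of Dafermos (1972).

*Step 1. Level curves.* By Sard's theorem, almost every $p\ne0$ is a regular value of $u$, of $u(\cdot,t_0)$ and of $u(\cdot,t_1)$. The part of $\{u=p\}$ in the strip then lies in $0<x<1$. It consists of finitely many disjoint closed curves and arcs, with the ends of the arcs on the two boundary lines.

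For such a curve $\gamma$, let $\kappa(\gamma)$ be the total variation of $f_t$ along it. Let $\kappa_p$ be the sum over the curves at level $p$. Along a level curve $|df_t|=|\det\mathbf S|\,|\nabla u|^{-1}ds$, so the coarea formula gives $\int\kappa_p\,dp=\mu$. Averaging over translates of $B\mathbb Z$, we find a translate $\mathcal P$, consisting of such regular values, with

$$\tau\sum_{p\in\mathcal P}\kappa_p\le\tau\mu/B\le B.\tag{A.1}$$

From now on we consider only the finitely many curves with levels in $\mathcal P$.

On a curve at level $p$, the function $m=f-px$ satisfies $dm=f_t\,dt$. Let $z,z'$ be points of the curve at heights $t,t'$, joined by a subarc $\gamma'$. Integration by parts gives

$$|m(z')-m(z)-(t'-t)f_t(z)|=\left|\int_{\gamma'}(s-t')\,df_t\right|\le\tau\kappa(\gamma'),\tag{A.2}$$

where $s$ is the height of the running point.

Call $t$ *regular* if the horizontal line at that height meets all our curves transversally. Almost every height is regular, and so are $t_0$ and $t_1$. Give each crossing the sign of $u_x$. If a curve is oriented by $(-u_t,u_x)$, the positive crossings are the upward ones, so the signs alternate along the curve.

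Say that an arc *spans* if it joins the two boundary lines. The signs on a nonspanning curve sum to zero. On a spanning arc they sum to a number $e(\gamma)=\pm1$ that does not depend on $t$.

*Step 2. Removing the nonspanning curves.* List the spanning arcs from left to right as $\gamma_1,\dots,\gamma_\nu$, with levels $p_1,\dots,p_\nu$. Let $x_i(t)$ be the leftmost point of $\gamma_i$ at height $t$, and put $x_0=0$ and $x_{\nu+1}=1$. Each spanning arc separates the strip, so $x_0<x_1(t)<\dots<x_{\nu+1}$.

Let $q_0$ be the midpoint of the interval of $\mathbb R\setminus\mathcal P$ that contains zero, and put $q_i=q_{i-1}+Be(\gamma_i)$. Along the bottom line, $u$ moves up or down by one such interval at each crossing. A nonspanning arc that meets this line has its two ends on the same side of $\gamma_i$, with opposite signs. Therefore $q_{i-1}$ and $q_i$ are the midpoints of the intervals containing $u$ just before and just after $x_i(t_0)$. In particular, $p_i$ is the only point of $\mathcal P$ between them. Also $q_\nu=q_0$. Define

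$$\tilde u(x,t)=q_i\quad\text{for }x_i(t)<x<x_{i+1}(t).$$

Fix a regular $t$ and a level $p\in\mathcal P$, and put

$$W_p(t)=\int_0^1|u-p|\,\mathbf 1\{p\text{ lies between }u\text{ and }\tilde u\}\,dx.$$

Then $W_p=\int\phi\,m_x\,dx$, where $\phi=\frac12\{\operatorname{sign}(u-p)-\operatorname{sign}(\tilde u-p)\}$. This step function vanishes near both ends of $[0,1]$. Integrating by parts,

$$W_p(t)=\sum_{i:\,p_i=p}e(\gamma_i)\,m(x_i(t),t)-\sum_{z}\operatorname{sign}(u_x(z))\,m(z),$$

where $z$ runs over all crossings at level $p$ and height $t$.

On each curve, pair off crossings that are consecutive along the curve. The pairs have opposite signs and are joined by disjoint subarcs. By (A.2) they contribute at most $\tau\kappa(\gamma)$ in absolute value. On a spanning arc one crossing is left over, and it has sign $e(\gamma)$. By (A.2) again, it cancels the corresponding term of the first sum to within $\tau\kappa(\gamma)$. Hence

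$$W_p(t)\le2\tau\kappa_p.\tag{A.3}$$

If $|u-\tilde u|=y$, the levels between $u$ and $\tilde u$ lie at distances $y-B/2,\ y-3B/2,\dots$ from $u$. These distances sum to at least $(y-B/2)_+^2/(2B)$. Summing (A.3) and using (A.1) gives $\int(|u-\tilde u|-B/2)_+^2\,dx\le4B^2$. Thus

$$\int_0^1(u-\tilde u)^2\,dx\le9B^2\quad\text{at every regular height.}\tag{A.4}$$

*Step 3. The interpolant.* For $l=0,1$, let $X_l$ take the value $x_i(t_l)$ at $a=i/(\nu+1)$ and be linear in between. Define $g$ by (3.1). Put

$$\bar x_i(t)=(1-\theta)x_i(t_0)+\theta x_i(t_1),\qquad \bar u=q_i\ \text{ on }(\bar x_i,\bar x_{i+1}).$$

Differentiating (3.1) in $a$ shows that $g_x$ is a weighted average of the values of $u$ at the two ends of the ruling. The weights are proportional to $(1-\theta)X_0'$ and $\theta X_1'$, whose sum is $\partial X/\partial a$. Jensen's inequality and (A.4) at $t_0$ and $t_1$ therefore give

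$$\int_0^1(g_x-\bar u)^2\,dx\le9B^2.\tag{A.5}$$

*Step 4. Straightening the spanning arcs.* It remains to compare $\tilde u$ with $\bar u$. Fix a regular $t$ and an integer $k\ge1$. By (A.1), one of the $k$ sublattices $\mathcal P'\subset\mathcal P$ of spacing $kB$ satisfies

$$\tau\sum_{p\in\mathcal P'}\kappa_p\le B/k.\tag{A.6}$$

Call a pair $i<j$ a *passage* if $p_i$ and $p_j$ are distinct points of $\mathcal P'$, and no $p_l$ with $i<l<j$ belongs to $\mathcal P'$. Then $|p_i-p_j|=kB$, and $\tilde u$ lies between $p_i$ and $p_j$ on $(x_i,x_j)$.

For a passage, let $V_{ij}(t)$ be the integral over $(x_i(t),x_j(t))$ of the distance from $u$ to the interval with ends $p_i,p_j$. Write $m_i(t)=f(x_i(t),t)-p_ix_i(t)$, and put

$$\zeta(t)=\frac{m_j(t)-m_i(t)}{p_i-p_j}=\frac{\int_{x_i}^{x_j}u\,dx-p_jx_j+p_ix_i}{p_i-p_j}.$$

If $u$ stayed between $p_i$ and $p_j$, this number would lie in $[x_i,x_j]$. In general it is within $V_{ij}(t)/(kB)$ of that interval. The same is true at $t_0$ and $t_1$.

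Apply (A.2) from $(x_i(t),t)$ to each end of $\gamma_i$, and combine the results with weights $1-\theta$ and $\theta$. The terms in $f_t$ cancel, leaving

$$|m_i(t)-(1-\theta)m_i(t_0)-\theta m_i(t_1)|\le\tau\kappa(\gamma_i).$$

So $\zeta(t)$ is within $\tau\{\kappa(\gamma_i)+\kappa(\gamma_j)\}/(kB)$ of $(1-\theta)\zeta(t_0)+\theta\zeta(t_1)$. It follows that the gap, if any, between $[x_i,x_j]$ and $[\bar x_i,\bar x_j]$ has length at most

$$\frac{\tau\kappa(\gamma_i)+\tau\kappa(\gamma_j)+V_{ij}(t)+(1-\theta)V_{ij}(t_0)+\theta V_{ij}(t_1)}{kB}.$$

Each arc is an end of at most two passages. The intervals $(x_i,x_j)$ of different passages are disjoint, so $\sum V_{ij}\le\sum_{p\in\mathcal P'}W_p$ at each regular height. By (A.3) and (A.6), the gaps have total length at most $6/k^2$.

Now suppose that $x$ lies in both $(x_a,x_{a+1})$ and $(\bar x_b,\bar x_{b+1})$, and that $|q_a-q_b|\ge2kB$. Between the indices $a$ and $b$, the sequence $q$ crosses at least two points of $\mathcal P'$. There is thus a passage with $\min(a,b)<i<j\le\max(a,b)$, and $x$ lies in its gap. We have shown that

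$$|\{x:|\tilde u-\bar u|\ge2kB\}|\le6/k^2.$$

With (A.4), (A.5) and Chebyshev's inequality, this gives $|\{|u-g_x|>4kB\}|\le24/k^2$. For $\lambda\ge4B$, take $k=\lfloor\lambda/(4B)\rfloor\ge\lambda/(8B)$ to obtain (3.2). For smaller $\lambda$ there is nothing to prove. ∎

**Proof of Theorem 3.** By shrinking, mollifying and multiplying by a constant near one, we can approximate any member of the class in $L_2$ by smooth members. So we may assume that $f$ is smooth.

Suppose $e$ is absolutely continuous and $e'$ satisfies the bound in (3.2). Integrating its distribution function gives

$$\int_E|e'|\le80B|E|^{1/2}\quad\text{for measurable }E\subset[0,1].\tag{A.7}$$

On the strip $0\le t\le1$, every ruled interpolant of $f$ is zero. Theorem 2 with $B=1$ therefore shows that $|f|\le80$.

Next partition $[0,1]$ into at most $N$ intervals of length at most $w$, and let $R$ subtract from a function its mean on each interval. Arrange the integrals of $|e'|$ over these intervals in decreasing order. By (A.7), the $k$-th is at most $80B(w/k)^{1/2}$. Each integral bounds $|Re|$ on its interval, so

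$$\int_0^1(Re)^2\,dx\le CB^2w^2(1+\log N).\tag{A.8}$$

*The meshes.* For $j=0,\dots,J$, put $w_j=2^{-j}$ and $\tau_j=2^j/N$. Divide the square into horizontal strips of height $\tau_j$. On each, apply Theorem 2 with $B^2=\tau_j(\mu+\tau_j)$. Join the interpolants into a function $g_j$, and let $B_j(t)$ be the value of $B$ used at height $t$. Then

$$g_J=0,\qquad|g_j|\le80,\qquad\int_0^1B_j(t)^2\,dt\le2\tau_j^2.\tag{A.9}$$

Since $f-g_0$ vanishes at $x=0$, (A.7) and (A.9) give $\|f-g_0\|\le C/N$.

For $j<J$, cut each strip along the rulings at which $X_0(a)+X_1(a)$ is a multiple of $w_j$. Over all the strips this produces $2N$ trapezoids, whose horizontal sections have length at most $w_j$. The integral of $g_j$ over a section is

$$\int_a^{a'}\{(1-\theta)f(X_0,t_0)+\theta f(X_1,t_1)\}\{(1-\theta)X_0'+\theta X_1'\}.$$

This is a quadratic polynomial in $\theta$ with bounded coefficients.

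Round these coefficients, and the abscissas of the vertices, down to multiples of $\eta=N^{-4}$. Rounding preserves order. The new trapezoids, some perhaps degenerate, still partition the square, and their sections have length at most $2w_j$.

Let $P_j$ replace a function by its means over the sections of the new trapezoids, and put $R_j=I-P_j$. These are orthogonal projections in $L_2$ of the square. On a section of length $\ell>0$, let $s_j$ be the rounded quadratic divided by $\ell$, truncated to $[-80,80]$. The integral of $(s_j-P_jg_j)^2$ over that section is at most $C\min(\eta^2/\ell,\ell)\le C\eta$. There are at most $N$ sections at any height, so $\|s_j-P_jg_j\|\le C/N$.

*Reconstruction.* Define

$$G_J=0,\qquad G_j=s_j+R_jG_{j+1}\quad(j=J-1,\dots,0).$$

Then

$$g_j-G_j=(P_jg_j-s_j)+R_j(g_j-g_{j+1})+R_j(g_{j+1}-G_{j+1}).$$

Apply (A.8) to $f-g_j$ and to $f-g_{j+1}$ at almost every height, and integrate using (A.9). Since $w_j\tau_j=1/N$, the middle term has norm at most $CJ^{1/2}/N$. Since $R_j$ is a contraction, the errors add from one level to the next. Thus

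$$\|f-G_0\|\le\|f-g_0\|+\|g_0-G_0\|\le CJ^{3/2}/N.$$

The function $G_0$ is determined by at most $CNJ$ rounded numbers, each with at most $CN^4$ possible values. Let $\mathcal G_J$ be the set of all functions so obtained. ∎

**Proof of Theorem 1.** We begin with a standard selection inequality, of the kind developed by Barron, Birgé, and Massart (1999). Consider countably many functions $G$ with values in $[0,M]$, and weights satisfying $\sum e^{-\Lambda(G)}\le1$. Let $\hat G$ minimize

$$\|G\|^2-\frac2n\sum_{i=1}^nG(\mathbf x_i)+\frac{10M\Lambda(G)}n.$$

Then, for any density $f\le M$ and any candidate $G^*$,

$$E\|\hat G-f\|^2\le3\|G^*-f\|^2+20M\{\Lambda(G^*)+1\}/n.\tag{A.10}$$

To see this, note that $(G-G^*)(\mathbf x_1)$ has variance at most $M\|G-G^*\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-v}$ we have, for all $G$,

$$\frac1n\sum_i(G-G^*)(\mathbf x_i)-\int(G-G^*)f\le\frac18\|G-G^*\|^2+\frac{5M\{\Lambda(G)+v\}}n.$$

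On that event the definition of $\hat G$ gives

$$\|\hat G-f\|^2\le\|G^*-f\|^2+\tfrac14\|\hat G-G^*\|^2+10M\{\Lambda(G^*)+v\}/n.$$

Use $\|\hat G-G^*\|^2\le2\|\hat G-f\|^2+2\|G^*-f\|^2$ and integrate over $v$. If all candidates vanish outside some set, the same proof works with the norms restricted to that set.

*Upper bound.* Take as candidates the functions $2^kG$, truncated to $[0,M]$, where $k\in\mathbb Z$, $J\ge1$ and $G\in\mathcal G_J$. Give them the weights $\log\#\mathcal G_J+J+|k|+1$, and let $\hat f=\hat G$.

If $D>n^2$, the trivial bound $M^2$ suffices. By (2.3) and the bound following (A.7), a member of the class satisfies $1\le\sup f\le80(2D)^{1/2}$. So we may assume that $c\le D\le n^2$.

Choose $k$ with $4^{k-1}<2D\le4^k$. By (2.3), Theorem 3 applies to $2^{-k}f$. Truncation does not increase the distance to $f$, so (A.10) gives, for every $J$,

$$E\|\hat f-f\|^2\le C\left(\frac{DJ^3}{N^2}+\frac{NJ^2+\log n}n\right).$$

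Taking $N$ of order $(Dn\log n)^{1/3}$ proves (2.1).

*Lower bound.* Take $f_0$ as in Proposition 1, and put $D_0=\max\{1,2D(f_0)\}$. Divide the plateau of $f_0$ into $k^2$ equal squares, where $k=\lfloor(Dn)^{1/6}\rfloor$. In each place a rescaled smooth bump $\psi_i$ of mean zero and height $a=c_1kn^{-1/2}$. Since $D\le n^2$, we have $a\le c_1$.

For every choice of signs, the definite curvature is at most

$$D(f_0)+Ca^2k^4\le D/2+Cc_1^2D.$$

Also $n\int\psi_i^2\le c_1^2$. For small $c_1$, (2.4) applies within the class and gives an error of at least $ca^2$. This is (2.2). ∎

**Proof of Theorem 4.** By continuity, the rank is at most $r$ throughout $\Omega$. We use the following result of Hartman and Nirenberg (1959). If a $C^2$ function on a convex open set has Hessian rank at most $r$, then through each point of rank $r$ there is an affine space of dimension $d-r$, parallel to the null space there. On its whole intersection with the set, the gradient is constant and the rank is $r$.

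Call these intersections *leaves*. Distinct leaves are disjoint, and together they cover almost all of $\Omega$.

Let $E$ be a ball of radius $h\le1/4$ centered in the unit ball, and let $V$ be the union of the leaves that meet $E$. We claim that

$$|V|\ge ch^r.\tag{A.11}$$

Near a point of a leaf, take orthogonal coordinates $(\mathbf x,\mathbf t)\in\mathbb R^r\times\mathbb R^{d-r}$, with $\mathbf t$ along the leaf. The map $(\mathbf x,\mathbf t)\mapsto(\nabla_{\mathbf x}f,\mathbf t)$ is locally a $C^1$ diffeomorphism. The nearby leaves therefore have equations

$$\mathbf x=\mathbf a(\mathbf p)+\mathbf A(\mathbf p)\mathbf t,$$

where $\mathbf p=\nabla_{\mathbf x}f$, the functions $\mathbf a$ and $\mathbf A$ are $C^1$, and $\mathbf A$ has norm at most one. These equations parametrize the entire leaves injectively. The Jacobian $\Delta(\mathbf p,\mathbf t)$ is a polynomial of degree at most $r$ in $\mathbf t$.

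On a leaf meeting $E$, the values of $\mathbf t$ belonging to $E$ have measure at most $Ch^{d-r}$. They lie in a ball of radius $1/2$ contained in the parameter domain of the leaf. By equivalence of norms on polynomials, the integral of $|\Delta|$ over them is at most $Ch^{d-r}$ times its integral over the whole domain. Divide the leaves among countably many charts and integrate over $\mathbf p$. This gives $|E|\le Ch^{d-r}|V|$, which is (A.11).

Cover the unit ball by $Ch^{-d}$ such balls. By (A.11) and a union bound, the leaves through $Ch^{-r}\log(1/h)$ independent uniform points of $\Omega$ meet all of them with positive probability. Fix such a collection of leaves. Every point of the unit ball is within $2h$ of one. The tangent affine function of $f$ is the same at all points of a leaf, and it differs from $f$ by $O(h^2)$ within distance $3h$ of that leaf.

The bounds on $f$ and its Hessian also bound its gradient. We may thus record each leaf and its affine function to accuracy $h^2$, using $O(\log(1/h))$ bits. At each point of the unit ball use the function belonging to the nearest recorded leaf, truncated to $[0,M]$. This approximates $f$ uniformly within $Ch^2$, from a family of log cardinality at most $Ch^{-r}\log^2(1/h)$. By (A.10), the MISE is at most

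$$C\{h^4+n^{-1}h^{-r}\log^2(1/h)\}.$$

Choosing $h$ of order $(n^{-1}\log^2n)^{1/(r+4)}$ gives the upper bound.

For the lower bound, take $f_0=c_1+c_2(y_1^2+\dots+y_r^2)$ on the cube circumscribing $\Omega$, and zero elsewhere. Here $c_2>0$ is small and $c_1$ normalizes the density. Near the center of the first $r$ coordinates, place about $h^{-r}$ disjoint smooth bumps of mean zero, width $h$ and height $c_3h^2$. Make them constant across the cube in the other coordinates. For small $c_3$ every choice of signs gives a Hessian of rank $r$ and norm at most $L$. With $h$ of order $n^{-1/(r+4)}$, (2.4) gives an error of at least $ch^4$. ∎
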